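# The Bandwidth of Computing Polynomials on Reed–Solomon Encoded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message in $\mathbb F_q^k$ is stored on $s$ servers under a Reed–Solomon code of rate $R=k/s$. Each server may send any function of its own symbol. We ask how much a user must download in order to evaluate a worst-case polynomial of degree $d$ on the message.

For fixed $d\ge2$ and $R$, and $s\to\infty$, we show that over large fields there is a sharp threshold at $R=1/d$. Below it, the optimal bandwidth is $1/(1-dR)+o(1)$ field symbols in total. Above it, the optimal bandwidth is $\Theta(s)$ symbols. The lower bounds hold for all fields, all evaluation points and any number of rounds of queries. The upper bound uses two rounds, and holds for almost all evaluation points over every field that is sufficiently large in terms of $s$, including prime fields.

For quadratic functions we attain $1/(1-2R)+o(1)$ in a single round, using explicit codes in every characteristic with symbols of quasi-polynomial length. This contradicts a lower bound stated by Blackwell and Wootters. For full-length codes of constant rate we prove the opposite behavior: almost every quadratic function requires $(1-o(1))k\log_2 q$ bits.

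## 1 Introduction

Let $\mathbf f\in\mathbb F_q^k$ be the coefficient vector of a polynomial $f$ of degree less than $k$. Each of $s$ servers stores one evaluation $f(\alpha)$. A user wants to learn $g(\mathbf f)$ for a given function $g$, and may ask each server for any function of its symbol. Reading $k$ whole symbols always works. The goal is to download much less.

For linear $g$ a good deal is known. A single evaluation $f(\beta)$ can be recovered from $s/(s-k+1)$ symbols' worth of data when the code is suitably chosen [TYB17], which meets the cut-set bound [DGW+10]. For full-length codes of constant rate below one and fixed characteristic, every linear function can be computed from $O(s)$ bits [SW22].

Blackwell and Wootters [BW26] raised the problem for non-linear $g$. They studied the monomials $f_if_j$, and asked about higher degrees and about general quadratic functions. The last question already shows the difficulty. A general quadratic form has about $k^2/2$ coefficients and couples every pair of servers, while the squares of the stored symbols span a space of only $2k-1$ forms. Our question is the following.

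> *At which rates can every degree-$d$ polynomial of the message be computed from a bounded number of symbols, and what is that number?*

**Main Result in a Nutshell.** Over large fields, and with two rounds of queries, the answer is $1/(1-dR)$ symbols at every rate $R<1/d$. At every rate $R>1/d$, a constant fraction of the message length is needed. For $d=2$, one round suffices on suitable codes. For example, at rate $0.45$ every quadratic function costs about ten symbols, however large $k$ is. At rate $0.55$, some quadratic function costs $\Omega(k)$ symbols.

### 1.1 Polynomial Evaluation Schemes

We write $\log$ for $\log_2$. A *symbol* of bandwidth is $\log q$ bits.

**Definition 1 (Reed–Solomon code).** Let $S\subseteq\mathbb F_q$ have size $s\ge k$. The Reed–Solomon (RS) code of dimension $k$ on $S$ encodes $\mathbf f$ as $(f(\alpha))_{\alpha\in S}$, where $f(X)=\sum_{j<k}f_jX^j$. We identify servers with points of $S$. The code is *full length* if $S=\mathbb F_q$.

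**Definition 2 (Evaluation scheme).** A *query* consists of a server $\alpha\in S$ and a function $\lambda:\mathbb F_q\to\{0,1\}$. Its answer is $\lambda(f(\alpha))$. A *scheme* for $g$ is a decision tree of queries that outputs $g(\mathbf f)$ for every $\mathbf f$. Its *bandwidth* is its depth. It has $r$ *rounds* if the queries come in $r$ batches, each depending only on the answers to earlier batches.

Let $\mathrm{bw}(S,k,d)$ be the least $b$ such that every polynomial $g$ of degree at most $d$ has a scheme of bandwidth at most $b\log q$. Define $\mathrm{bw}_r(S,k,d)$ in the same way using $r$-round schemes.

The schemes of [BW26] are the one-round schemes. We do not bound computation time.

### 1.2 Our Results

**Theorem 3 (Main Theorem).** *Fix $d\ge2$ and $R\in(0,1)$. Let $k=\lfloor Rs\rfloor$ and $s\to\infty$.*

*(a) If $R<1/d$, there is $q_0(s)$ such that for every prime power $q\ge q_0(s)$, all but an $o(1)$ fraction of the $s$-element sets $S\subseteq \mathbb F_q$ satisfy*
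$$\mathrm{bw}_2(S,k,d)\le \frac1{1-dR}+o(1).$$

*(b) If $R<1/d$, every $s$-element subset $S$ of every finite field satisfies*
$$\mathrm{bw}(S,k,d)\ge \frac1{1-dR}-o(1).$$

*(c) If $R>1/d$, every $s$-element subset $S$ of every finite field satisfies $\mathrm{bw}(S,k,d)=\Theta(s)$.*

The first round in (a) does not depend on $g$ and downloads at most $s^{-7}$ symbols. It can therefore be replaced by a short checksum stored at each server. Our $q_0(s)$ is very large. The next theorem gives explicit codes with shorter symbols, and needs no checksum or second round for quadratic functions.

**Theorem 4 (One round for quadratic functions).** *For every prime $p$ and all large $n$, there are an explicit field $\mathbb F_q$ of characteristic $p$ with $\log_p q\le 2^{O(\log^6 n)}$, an explicit $n$-element set $S_0\subseteq\mathbb F_q$, and an integer $\delta=O(n/\log n)$ with the following property. For every $S\subseteq S_0$ of size $s$, and all $k,d$,*
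$$\mathrm{bw}_1(S,k,2)\le\frac{s}{s-2k-4\delta}+\frac1n,\qquad \mathrm{bw}_2(S,k,d)\le\frac{s}{s-d(k+\delta)}+\frac1n .$$
*Each bound holds whenever its denominator is positive.*

When $s=\Omega(n)$ and $k/s$ is a constant below the threshold, both bounds are asymptotically optimal by Theorem 3(b).

Some assumption on the field size is needed. When $q=O(k)$, interpolation is essentially the best one can do.

**Theorem 5 (Full-length codes).** *Let $k\le q$, and let $g$ be a uniformly random polynomial of degree at most two in $k$ variables over $\mathbb F_q$. With probability $1-o(1)$ as $q\to\infty$, every scheme for $g$ on $S=\mathbb F_q$ has bandwidth at least*
$$k\log q-q\log\log q-5q .$$

At constant rate this is $(1-o(1))k\log q$. So the logarithmic saving that [SW22] obtain for linear functions disappears at degree two.

**Remark (The lower bound of [BW26]).** The main theorem of [BW26] states that computing $f_if_j$, for $i\ne j$, takes $2\log q-O(1)$ bits for every $s\ge3$. This cannot hold as stated. For $s=q$ their definition lets a scheme use any servers it likes, and Theorem 4 with $k=o(n)$ then gives $(1+o(1))\log q$ bits.

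There is a gap in their reduction from mQM to pQM. It replaces a leakage set $T$ at $\alpha$ by the set of values $h(1)$ of admissible lines $h$ with $h(\alpha)\in T$. Treating both answer bits alike requires the sets obtained from $T$ and from its complement to be disjoint, and in general they overlap. Their separate bound for $\mathbb F_p$-linear queries is not affected, since our queries are non-linear.

### 1.3 Technical Overview

**Step 1: Reducing to share conversion.** Suppose that for each $j$ the servers could evaluate a polynomial $G_j$ of degree about $k$ with $G_j(\beta)=f_j$, at one common point $\beta$. Then they could evaluate $g(G_0,\dots,G_{k-1})$, which has degree about $dk$. A repair scheme would deliver its value at $\beta$ for about $s/(s-dk)$ symbols. So we must unpack one codeword into $k$ separate sharings, with almost no communication and almost no increase in degree.

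**Step 2: Moving the evaluation points.** It is enough to unpack the values $f(\zeta\beta)$ for $k$ choices of $\zeta$. The servers already hold evaluations of $f(\zeta X)$, but at the wrong points $\alpha/\zeta$.

Write field elements as polynomials in the evaluation points $\alpha_1,\dots,\alpha_s$. Multiplying the coefficient of $\alpha_1^{\nu_1}\cdots\alpha_s^{\nu_s}$ by $\zeta^{\nu_1+\dots+\nu_s}$ moves all the points back, but it also scrambles the message. Applying the exact inverse would just undo the move.

Instead we use the fact that, for almost all $\nu$, the function $\zeta^{-(\nu_1+\dots+\nu_s)}$ agrees with a sum of functions of $\tilde O(\sqrt s)$ coordinates each. One summand disturbs only $\tilde O(\sqrt s)$ servers, and we silence them with a polynomial factor that vanishes at their points. This unscrambles the message and leaves the points where we want them. The errors come from atypical $\nu$ and from carries. They have little entropy, so the user can collect them in a first round.

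**Step 3: Removing a round.** If the servers multiply uncorrected values $x+\varepsilon$ and $x'+\varepsilon'$, the user cannot remove the cross terms $\varepsilon x'$ and $x\varepsilon'$. We move the evaluation points along a path, a few at a time, and take an alternating sum of products in which the cross terms cancel. To handle carries, we let the place where a carry occurs depend on the part of the output being computed. A carry then meets only a small part of the other factor, which the user downloads.

**Step 4: Lower bounds.** A multiparty discrepancy bound shows that short messages from any $dk-O(1)$ servers barely help to predict a generalized inner product of the message. The other servers must therefore send almost a full symbol. Averaging over the choice of servers gives Theorem 3(b).

### 1.4 Related Work

#### 1.4.1 Regenerating codes and linear functions

Trace repair of RS codes was developed in [GW17], and general linear functions were treated in [SW22, KKK+22]. The final step of Theorem 4 is the repair argument of Tamo, Ye and Barg [TYB17], and our field resembles their compositum of extensions of distinct prime degrees.

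Con and Tamo [CT22] introduced non-linear repair over prime fields, in which a server reports which translate of a progression contains its symbol. Lemma 11 uses their method with higher-dimensional progressions. Boxes of monomials that are nearly closed under multiplication come from interference alignment [CJ08, MGMK14]. A related idea is used for RS repair in [YB16].

#### 1.4.2 Secret sharing

Fosli, Ishai, Kolobov and Wootters [FIKW22] obtain download rate $1-dt/s$ for degree-$d$ polynomials of secrets that are shared *separately*, by polynomials of degree $t$. They prove this optimal for linear schemes. Step 1 follows their approach. Our difficulty is that all $k$ inputs are packed into one codeword, as in [FY92].

Rearranging packed secrets is a known bottleneck in secure computation, where it is done with interaction and preprocessing [GPS22]. The vanishing factors in Step 2 are those that Cramer, Damgård and Ishai [CDI05] use to convert replicated shares into Shamir shares.

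#### 1.4.3 Coded computation and complexity

Lagrange coded computing [YLR+19] applies one polynomial to each data block separately, and also needs about $dk$ servers. Our polynomials may mix all the message symbols.

Interpolating a symmetric function on its typical weights is a standard way to build probabilistic polynomials. We take it from Alman and Williams [AW15, AW17]. Section 6 uses the method of Babai, Nisan and Szegedy [BNS92]. Section 7 uses a dimension count of the kind found in [BHL12].

### 1.5 Open Questions

- Can $1/(1-dR)$ be attained in one round when $d\ge3$? Our argument for removing a round handles only two factors.
- What happens when $q$ is a large power of $s$? This range lies between Theorems 4 and 5.
- What is the leading constant in Theorem 3(c), and what happens at $R=1/d$?

## 2 Preliminaries

Write $\mathbb F=\mathbb F_q$, and let $p$ be its characteristic. For a vector $y$ and an exponent vector $\nu$, write $y^\nu=\prod_l y_l^{\nu_l}$. The $l$th unit vector is $e_l$.

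Let $\beta\notin S$, and put $\mu_\alpha=\prod_{\alpha'\in S\setminus\{\alpha\}}\frac{\beta-\alpha'}{\alpha-\alpha'}$. If $\deg G\le s-\tau$, Lagrange interpolation of $X^tG$ gives
$$\beta^tG(\beta)=\sum_{\alpha\in S}\alpha^t\,\mu_\alpha G(\alpha)\qquad(0\le t<\tau).\tag{1}$$

The first lemma says that a sum with few possible values is cheap to learn.

**Lemma 6.** *Suppose $h\ge2$ parties hold elements of a finite abelian group, and their sum is promised to lie in a fixed set $\mathcal K$. A user can learn the sum in one round from $O(h\log h\cdot\log(2|\mathcal K|))$ bits.*

*Proof.* For $x\neq x'$ and a uniformly random character $\psi$, the value $\psi(x-x')$ has mean zero. Its real part is therefore at most $1/2$ with probability at least $1/3$, and in that case $|\psi(x)-\psi(x')|\ge1$. By a union bound, some $O(\log(2|\mathcal K|))$ characters separate every pair in $\mathcal K$ in this way.

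Each party sends the values of these characters on its element, rounded on the unit circle to accuracy $1/(3h)$. The products give the values on the sum to accuracy $1/3$, which determines the sum. ∎

In Sections 2–5, $n\ge s$ is a large integer. Let $1\le m\le n$, let $N_1,\dots,N_m\in[n^{30},2n^{30}]$ be integers, and put
$$\Omega=\prod_{l=1}^m\{0,\dots,N_l-1\}.$$
A *step vector* is a vector $y\in(\mathbb F^*)^m$ of the form $(y',\dots,y',y'',\dots,y'')$.

**Lemma 7.** *There are a set $H\subseteq\Omega$ with $|H|\le n^{-10}|\Omega|$ and a positive integer $a=O(\sqrt m\log^{3/2}n)$ with the following property. For every step vector $y$ there are functions $\rho_A:\mathbb Z_{\ge0}^m\to\mathbb F$, indexed by the sets $A\subseteq[m]$ with $|A|\le a$, such that $\rho_A$ depends only on the coordinates in $A$ and*
$$y^\nu\sum_A\rho_A(\nu)=1\qquad\text{for all }\nu\in\Omega\setminus H .$$
*The values of $\rho_A$ lie in the subfield generated by the entries of $y$.*

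*Proof.* Let $b=\lceil\log(2n^{30})\rceil$. For $0\le i\le m$ and $0\le j<b$, let $\sigma_{ij}(\nu)$ be the number of $l\le i$ for which the $j$th binary digit of $\nu_l$ is one. For uniform $\nu\in\Omega$ this is a sum of independent bits.

Put $h=\sqrt{6m\ln n}$. Let $H$ be the set of $\nu\in\Omega$ for which some $\sigma_{ij}$ differs from its mean by more than $h$. By Hoeffding's inequality, $H$ has density at most $2mb\,n^{-12}\le n^{-10}$.

On $\Omega\setminus H$, each $\sigma=\sigma_{ij}$ lies in a fixed interval $[u,u+2h]$ with $u\in\mathbb Z$. Every field-valued function on the integers of this interval is a linear combination of the functions $\binom{\sigma-u}{r}$ with $0\le r\le2h$, because their table of values is unitriangular. Moreover,
$$\binom{\sigma-u}r=\sum_{t\le r}\binom{-u}{r-t}\binom\sigma t ,$$
and $\binom\sigma t$ is the elementary symmetric polynomial of degree $t$ in the digits counted by $\sigma$. So on $\Omega\setminus H$, every function of $\sigma$ is a polynomial of degree at most $2h$ in the digits of $\nu$.

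If the first $i$ entries of $y$ equal $y'$ and the rest equal $y''$, then for $\nu\in\Omega$,
$$y^{-\nu}=\prod_{j<b}(y'/y'')^{-2^j\sigma_{ij}(\nu)}\,(y'')^{-2^j\sigma_{mj}(\nu)} .$$
On $\Omega\setminus H$ this is a polynomial of degree at most $a=\lceil 4hb\rceil$ in the digits. Group its monomials by the set $A$ of coordinates that they involve. ∎

We call an exponent *typical* if it lies in $\Omega\setminus H$. For $y=(1,\dots,1)$ we always take $\rho_\emptyset=1$ and all other $\rho_A=0$.

## 3 A Key Identity

Divide the servers into $m$ classes, each of size at most $\lceil n/m\rceil$. Let $l(\alpha)$ be the class of $\alpha$, and put
$$\delta=a\lceil n/m\rceil .$$

Let $Y=(Y_1,\dots,Y_m)$ be indeterminates. A *lift* of $x\in\mathbb F$ is a polynomial in $\mathbb F[Y]$ whose value at $Y=(1,\dots,1)$ is $x$. A lift of $P=\sum_jP_jX^j$ is a polynomial $\tilde P=\sum_j\tilde P_jX^j$ in which each $\tilde P_j$ is a lift of $P_j$.

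Suppose each server $\alpha$ is assigned a point $u_\alpha\in\mathbb F$. Let $y$ be a step vector. We want to move these points to $v_\alpha=y_{l(\alpha)}u_\alpha$, while preserving the value at a point $\beta$ distinct from every $v_\alpha$.

For $|A|\le a$, define a polynomial $Z_A$ and an $\mathbb F$-linear map $M_A:\mathbb F[Y]\to\mathbb F$ by
$$Z_A(X)=\prod_{\alpha:\ l(\alpha)\in A}\frac{X-v_\alpha}{\beta-v_\alpha},\qquad M_A(Y^\nu)=y^\nu\rho_A(\nu).$$
Then put
$$T\tilde P=\sum_AZ_A(X)\sum_jM_A(\tilde P_j)X^j\in\mathbb F[X],\qquad T_\alpha=\sum_{A\not\ni l(\alpha)}Z_A(v_\alpha)\,M_A .$$

**Lemma 8 (Moving the evaluation points).** *For every lift $\tilde P$ of $P$:*

1. *$\deg T\tilde P\le\deg_X\tilde P+\delta$.*
2. *$(T\tilde P)(v_\alpha)=T_\alpha\big(\tilde P(u_\alpha Y_{l(\alpha)})\big)$ for every server $\alpha$.*
3. *$(T\tilde P)(\beta)-P(\beta)$ depends only on the coefficients of the $\tilde P_j$ at exponents that are not typical.*

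*Proof.* Part 1 holds because $\deg Z_A\le\delta$.

For part 2, let $l=l(\alpha)$. If $l\in A$, then $Z_A(v_\alpha)=0$. If $l\notin A$, then $\rho_A$ does not depend on $\nu_l$, so $M_A(Y_l\tilde x)=y_lM_A(\tilde x)$ for all $\tilde x\in\mathbb F[Y]$. Hence
$$M_A\big(\tilde P(u_\alpha Y_l)\big)=\sum_jM_A(\tilde P_j)\,v_\alpha^j .$$
Multiply by $Z_A(v_\alpha)$ and sum over $A\not\ni l$.

For part 3, let $\tilde P_j[\nu]$ be the coefficient of $Y^\nu$ in $\tilde P_j$. Since $Z_A(\beta)=1$, the difference equals
$$\sum_j\beta^j\sum_\nu\Big(y^\nu\sum_A\rho_A(\nu)-1\Big)\tilde P_j[\nu].$$
The bracket vanishes at typical $\nu$ by Lemma 7. ∎

## 4 Two Rounds over Every Large Field

In this section $n=m=s$ and $S=\{\alpha_1,\dots,\alpha_n\}$. Each server forms its own class, and every $N_l$ equals $N=n^{30}$. Thus $\delta=O(\sqrt n\log^{3/2}n)$. Put $C=n^{2n}$ and $\eta=n^{-20}$.

For $0\le t\le4$, let $\mathcal P_t\subseteq\mathbb F_p[Y]$ consist of the polynomials whose individual degrees are less than $N+tn$ and whose coefficients are residues of integers in $[-C^{N+t},C^{N+t}]$. Let $w=|\mathcal P_0|$, which is bounded in terms of $n$. We use two properties of these sets.

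**(P1)** Let $u_i\in\mathcal P_t$, and let $\lambda_i\in\mathbb Z[Y]$ have individual degrees at most $n$. If the absolute values of all coefficients of all the $\lambda_i$ sum to at most $C$, then $\sum_i\lambda_iu_i\in\mathcal P_{t+1}$.

**(P2)** $|\mathcal P_t|\le w^{1+\eta}$.

The first is immediate. For the second, $\log|\mathcal P_t|=(N+tn)^n\log\min(p,2C^{N+t}+1)$. This exceeds $\log w$ by a factor of at most $(1+4n/N)^n(1+4/N)\le1+\eta$.

Call $S$ *generic* if evaluation at $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_n)$ is injective on $\mathcal P_0$. By the Schwartz–Zippel lemma, a random $S$ is generic with probability $1-O_n(1/q)$.

**Theorem 9.** *Let $n$ be large, let $q$ be sufficiently large in terms of $n$, and let $S$ be generic. If $d(k+\delta)<n$, then*
$$\mathrm{bw}_2(S,k,d)\le\frac{n}{n-d(k+\delta)}+\frac1n .$$

We keep these hypotheses for the rest of the section.

### 4.1 The first round

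**Lemma 10.** *One can assign a lift $\tilde f$, of degree less than $k$ in $X$, to each message $f$ so that the following holds. There is one round of queries, of bandwidth at most $n^{-7}\log q$, whose answers determine the coefficients of every $\tilde f_j$ at all non-typical exponents. The answers together with $f(\alpha_i)$ also determine $\tilde f(\alpha_iY_i)$.*

*Proof.* We first represent all field elements by polynomials. Let $r=\lceil\log_w(4q)\rceil$. For $b\in\mathbb F^r$ define
$$\mathrm{ev}:\mathbb F_p[Y]^r\to\mathbb F,\qquad \mathrm{ev}(u)=\sum_{h=1}^rb_hu_h(\boldsymbol\alpha).$$
Let $b$ be uniform. By genericity, two independent uniform elements of $\mathcal P_0^r$ have the same image with probability at most $w^{-r}+1/q\le5/(4q)$. Fix a $b$ for which this bound holds. Then $|\mathrm{ev}(\mathcal P_0^r)|>q/2$. Every element of $\mathbb F$ is a sum of two elements of such a set, so $\mathrm{ev}(\mathcal P_1^r)=\mathbb F$.

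By (P2), $|\mathcal P_4^r|\le q^{1+2\eta}$ for large $q$. Let $\mathcal K=\mathcal P_3^r\cap\ker\mathrm{ev}$. Translating $\mathcal K$ by one preimage in $\mathcal P_1^r$ of each field element gives $q$ disjoint subsets of $\mathcal P_4^r$. Hence $|\mathcal K|\le q^{2\eta}$.

Let $\Delta$ be the Vandermonde determinant of $\alpha_1,\dots,\alpha_k$. Cramer's rule gives
$$f_j=\sum_{i\le k}\lambda_{ji}(\boldsymbol\alpha)\,f(\alpha_i)/\Delta ,$$
where $\lambda_{ji}\in\mathbb Z[Y]$ is a signed sum of $(k-1)!$ monomials with individual degrees less than $k$.

By a fixed rule, server $i$ chooses $\xi_i,\xi_i'\in\mathcal P_1^r$ with $\mathrm{ev}(\xi_i)=f(\alpha_i)/\Delta$ and $\mathrm{ev}(\xi'_i)=f(\alpha_i)$. Define
$$\phi_j=\sum_{i\le k}\lambda_{ji}\xi_i\in\mathcal P_2^r,\qquad \kappa_i=\sum_{j<k}Y_i^j\phi_j-\xi_i'\in\mathcal P_3^r .$$
Then $\mathrm{ev}(\phi_j)=f_j$, and so $\kappa_i\in\mathcal K$.

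The non-typical exponents make up at most a $2n^{-10}$ fraction of the exponents allowed in $\mathcal P_2$. The restriction of $\phi_j$ to them therefore takes at most $q^{3n^{-10}}$ values. Each such restriction, and each $\kappa_i$, is a sum of terms known to single servers. By Lemma 6 the user can learn all of them from $O(n^{-8}\log n\cdot\log q)$ bits.

For $u\in\mathbb F_p[Y]^r$, put $\tilde u=\sum_hb_hu_h(\alpha_1Y_1,\dots,\alpha_nY_n)$. This is a lift of $\mathrm{ev}(u)$. Take $\tilde f_j=\tilde\phi_j$. Its coefficient at $\nu$ depends only on the coefficients of $\phi_j$ at $\nu$. Finally, $\tilde f(\alpha_iY_i)=\tilde\kappa_i+\tilde\xi'_i$. ∎

### 4.2 The second round

**Lemma 11.** *Let $1\le\tau\le n$. There is $\beta\notin S\cup\{0\}$ such that, for polynomials $G$ of degree at most $n-\tau$, the value $G(\beta)$ can be recovered in one round from at most $(1/\tau+2\eta)\log q$ bits about each $G(\alpha)$, $\alpha\in S$.*

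*Proof.* For $\tau=1$ the servers send everything, so let $\tau\ge2$. Let $\mathcal U_t=\{u(\boldsymbol\alpha):u\in\mathcal P_t\}$.

Only $O_n(1)$ proper subspaces of $\mathbb F^\tau$ are spanned by vectors from $\mathcal U_2^\tau$. Each contains $\boldsymbol\beta=(1,\beta,\dots,\beta^{\tau-1})$ for fewer than $\tau$ values of $\beta$. Choose $\beta\notin S\cup\{0\}$ so that $\boldsymbol\beta$ lies in none of them.

Let $r$ be the largest integer with $|\mathcal U_2|^{\tau r}\le q^{\tau-1}/4$. By (P2), $\Omega_n(q^{1-1/\tau-\eta})\le w^r\le q$. For uniform $b\in\mathbb F^r$, put $D_t=b_1\mathcal U_t+\dots+b_r\mathcal U_t$. We claim that some $b$ satisfies both of the following:

(i) $|D_0|\ge w^r/4$;

(ii) no $x\ne0$ has $x,\beta x,\dots,\beta^{\tau-1}x\in D_2$.

The map $\mathcal U_0^r\to D_0$ has expected collision probability at most $w^{-r}+1/q\le2w^{-r}$. By Markov's inequality, (i) holds with probability at least $1/2$.

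If (ii) fails, then $x\boldsymbol\beta=\sum_hb_h\mathbf u_h$ for some $\mathbf u_1,\dots,\mathbf u_r\in\mathcal U_2^\tau$. By the choice of $\beta$, these vectors span $\mathbb F^\tau$. For a fixed spanning tuple, $\sum_h b_h\mathbf u_h$ is uniform in $\mathbb F^\tau$, so it is a multiple of $\boldsymbol\beta$ with probability $q^{1-\tau}$. Thus (ii) fails with probability at most $1/4$, and the claim follows.

Fix such a $b$. A maximal family of disjoint translates of $D_0$ yields a cover of $\mathbb F$ by at most $q/|D_0|$ translates of $D_0-D_0$. Server $\alpha$ names the first of these translates that contains $\mu_\alpha G(\alpha)$. By (i), this takes at most $(1/\tau+2\eta)\log q$ bits.

Suppose $G$ and $G'$ produce the same answers. By (P1), $\mu_\alpha(G-G')(\alpha)\in D_1$ for all $\alpha$. By (1) and (P1), $\beta^t(G-G')(\beta)\in D_2$ for all $t<\tau$. Now (ii) gives $G(\beta)=G'(\beta)$. ∎

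*Proof of Theorem 9.* Take $\beta$ from Lemma 11 with $\tau=n-d(k+\delta)$. Fix distinct $\zeta_1,\dots,\zeta_k\in\mathbb F^*$. The values $f(\zeta_j\beta)$ are linear coordinates on the message space. Hence
$$g(\mathbf f)=g'\big(f(\zeta_1\beta),\dots,f(\zeta_k\beta)\big)$$
for a polynomial $g'$ of degree at most $d$.

The first round is that of Lemma 10. For each $\zeta=\zeta_j$, apply Lemma 8 to $\tilde P(X)=\tilde f(\zeta X)$, with $u_\alpha=\alpha/\zeta$ and $y=(\zeta,\dots,\zeta)$. Then $v_\alpha=\alpha$. By part 3, the first round determines the constant $(T\tilde P)(\beta)-f(\zeta\beta)$. Subtract this constant from $T\tilde P$ to obtain a polynomial $G_j$ with
$$\deg G_j<k+\delta,\qquad G_j(\beta)=f(\zeta_j\beta).$$
By part 2, $G_j(\alpha)$ is a function of $f(\alpha)$ and the first-round answers.

The same is then true of $G(\alpha)$, where $G=g'(G_1,\dots,G_k)$. We have $\deg G\le d(k+\delta)$ and $G(\beta)=g(\mathbf f)$. The second round applies Lemma 11 to $G$. The total is at most $n/\tau+2n\eta+n^{-7}$ symbols. ∎

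## 5 One Round for Quadratic Functions

### 5.1 The code

Let $m=\lceil\log^5n\rceil$, so that $\delta=O(n/\log n)$. Choose distinct primes $N_0,N_1,\dots,N_m\in[n^{30},2n^{30}]$, all different from $p$. Let $N$ be their product.

Let $\mathbb B$ be the smallest field of characteristic $p$ with $N\mid|\mathbb B|-1$, and let $\gamma$ generate $\mathbb B^*$. The binomial $X^N-\gamma$ is irreducible over $\mathbb B$, because $\mathbb B$ contains the $N$th roots of unity and $\gamma$ has order $N$ modulo $N$th powers. Let $\omega$ be a root, and put
$$\mathbb F=\mathbb B(\omega),\qquad\beta=\omega^{N/N_0},\qquad\theta_l=\omega^{N/N_l}\quad(1\le l\le m).$$
Then $\log_pq\le N^2=2^{O(\log^6n)}$.

Let $S_0$ be any $n$-element set made up of at most $\lceil n/m\rceil$ points from each coset $\mathbb B^*\theta_l$. The points in $\mathbb B^*\theta_l$ form class $l$. All points lie in $\mathbb E=\mathbb B(\theta_1,\dots,\theta_m)$, and $1,\beta,\dots,\beta^{N_0-1}$ is a basis of $\mathbb F$ over $\mathbb E$. Fix $S\subseteq S_0$ of size $s$.

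Let $\Gamma=\prod_{l=1}^m\mathbb Z/N_l$, which we identify with $\Omega$ as a set. Every $x\in\mathbb F$ is uniquely a sum of *components* $x_\nu\in\mathbb B(\beta)\theta^\nu$, for $\nu\in\Gamma$. Indices add when components are multiplied. Sending one component costs $1/|\Gamma|$ symbols. We call $\nu_l$ the *$l$-index* of $x_\nu$. Distance in $\mathbb Z/N_l$ is cyclic, and distance in $\Gamma$ is the maximum over coordinates.

A *position* is a step vector $z\in(\mathbb B^*)^m$. Write $z\alpha$ for $z_{l(\alpha)}\alpha$. For a fixed position, the points $z\alpha$ are distinct and differ from $\beta$.

In Sections 5.2 and 5.3, everything that server $\alpha$ sends is a fixed function of $f(\alpha)$. All of it can therefore be requested in one round. We use two terms.

- A quantity is *known* if it is determined by what has been downloaded.
- A polynomial $P$, depending on the message, is *held at position $z$* if each server $\alpha$ can compute, from $f(\alpha)$ alone, an estimate $\hat P_\alpha$ whose error $\hat P_\alpha-P(z\alpha)$ is known.

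Thus the user knows the errors, but the servers need not.

### 5.2 Changing position

**Observation 12.** *Let $P$ have degree less than $s$ and be held at some position $z$. For $J\subseteq\Gamma$, the components in $J$ of all coefficients of $P$ can be made known at a cost of at most $n^2|J|/|\Gamma|$ symbols.*

*Proof.* Each coefficient is a fixed linear combination $\sum_\alpha\lambda_\alpha P(z\alpha)$. Server $\alpha$ sends $(\lambda_\alpha\hat P_\alpha)_\nu$ for $\nu\in J$. The user removes the known errors and adds. ∎

A *cut* is a vector $c\in\mathbb Z_{\ge0}^m$. It defines an additive lift
$$x^{(c)}=\sum_{\nu\in c+\Omega}x_\nu Y^\nu ,$$
where the subscript $\nu$ is read in $\Gamma$. We lift polynomials coefficient by coefficient. For $u\in\mathbb B^*\theta_l$, the *carry* of $P$ at $u$ is $P(u)^{(c)}-P^{(c)}(uY_l)$.

**Observation 13.** *If $\deg P<n$, the carry depends only on the components of the coefficients of $P$ with $l$-index in $[c_l-n,c_l)$. Its own coefficients have nonzero components only at $l$-indices in $[c_l,c_l+n)$.*

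*Proof.* For $0\le j<n$, we have $(uY_l)^jx^{(c)}=(u^jx)^{(c+je_l)}$. Therefore
$$(u^jx)^{(c)}-(uY_l)^jx^{(c)}=\sum_{\nu\in c+\Omega,\ \nu_l<c_l+j}u^jx_{\nu-je_l}\big(Y^\nu-Y^{\nu+N_le_l}\big).$$
Take $x=P_j$ and sum over $j$. ∎

**Lemma 14.** *Let $P$ have degree at most $K<s$ and be held at position $z$. At a cost of $2n^{-8}$ symbols, one obtains a polynomial $P^*$ of degree at most $K+\delta$, held at position $(1,\dots,1)$, such that $P^*(\beta)-P(\beta)$ is known.*

*Proof.* Apply Observation 12 to the set of $\nu$ that lie in $H$ or have $\nu_l\in[-n,0)$ for some $l$. This set has density at most $2n^{-10}$.

Apply Lemma 8 with $u_\alpha=z\alpha$ and $y=z^{-1}$, and put $P^*=TP^{(0)}$. By part 3, $P^*(\beta)-P(\beta)$ is known.

Server $\alpha$ uses the estimate $T_\alpha(\hat P_\alpha^{(0)})$. By part 2, its error is $T_\alpha$ applied to the sum of two terms: the lift of the old error, and the carry of $P$ at $z\alpha$. The first is known by assumption, and the second by Observation 13. ∎

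### 5.3 Multiplying across positions

**Lemma 15.** *Let $s>2k+3\delta$ and $\zeta,\zeta'\in\mathbb B^*$. There is $\Delta\in\mathbb F^*$, depending only on $S,\zeta,\zeta'$, with the following property.*

*Suppose $P,P'$ have degree less than $k$, and each server $\alpha$ can compute $P(\alpha/\zeta)$ and $P'(\alpha/\zeta')$ exactly. At a cost of $O(mn^{-6})$ symbols, one obtains $2m+1$ polynomials $Q$ of degree at most $2k+3\delta$, each held at some position, such that*
$$\sum_QQ(\beta)-\Delta P(\beta)P'(\beta)$$
*is known.*

*Proof.* For $0\le i\le m$, let $z^i$ be the position whose first $i$ entries are $1/\zeta'$ and whose other entries are $1/\zeta$. Thus $P$ is held at $z^0$ and $P'$ at $z^m$.

Let $\Delta$ be the product over $i$ of the Vandermonde determinants of the points $(z^i\alpha)_{\alpha\in S}$. For each of these positions $z$, Cramer's rule gives elements $\lambda_{j\alpha}$ such that
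$$\Delta G_j=\sum_{\alpha\in S}\lambda_{j\alpha}G(z\alpha)\qquad\text{for every }G=\sum_{j<s}G_jX^j.\tag{2}$$
Both $\Delta$ and the $\lambda_{j\alpha}$ are polynomials over $\mathbb B$ in $\theta_1,\dots,\theta_m$ of degree at most $mn^2$. Multiplying by one of them moves components a distance of at most $mn^2\le n^3-n$.

**Windows.** For an integer $t\ge0$, put
$$c(t)=n^{12}\left\lfloor\frac{t\bmod n^{20}}{n^{12}}\right\rfloor .$$
Then $0\le c(t)<n^{20}$, and the residue of $t-c(t)$ modulo $n^{20}$ is less than $n^{12}$. For a cut $c$, define the *window*
$$W_c=\{\nu\in\Omega:\ c(\nu_l)=c_l\text{ for all }l\}.$$
From now on we use only cuts whose window is nonempty. Their windows partition $\Gamma$. Let $\pi_c:\mathbb F\to\mathbb F$ keep the components in $W_c$ and delete the rest. This map is $\mathbb B(\beta)$-linear.

Let $J_l\subseteq\mathbb Z/N_l$ be the set of residues within distance $2n^3$ of
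$$[0,n^{20})\ \cup\ \{t\in[0,N_l):\ t\bmod n^{20}<n^{12}\}.$$
It has density $O(n^{-8})$. Let $J$ be the set of $\nu$ that lie in $H$ or have $\nu_l\in J_l$ for some $l$. By Observation 12, we make the components in $J$ of all coefficients of $P$ and $P'$ known. This costs $O(mn^{-6})$ symbols.

**Cancelling the cross terms.** Fix a cut $c$. Let $P^c_i=TP^{(c)}$, where Lemma 8 is used to move the points from position $z^0$ to $z^i$. Let $P'^c_i=TP'^{(c)}$, where the points are moved from $z^m$ to $z^i$. The ratios $z^i/z^0$ and $z^i/z^m$ are step vectors, as required.

Write $x=P(\beta)$ and $x'=P'(\beta)$, and
$$P_i^c(\beta)=x+\varepsilon_i,\qquad P'^c_i(\beta)=x'+\varepsilon'_i .$$
A non-typical exponent in $c+\Omega$ either lies in $H$, or has a coordinate whose residue lies in $[0,n^{20})$. So by Lemma 8(3), all the $\varepsilon_i$ and $\varepsilon_i'$ are known. Also $\varepsilon_0=\varepsilon_m'=0$, since in those two cases $y=(1,\dots,1)$.

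The positions $z^{i-1}$ and $z^i$ differ only on class $i$. Put $Z_i(X)=\prod_{l(\alpha)=i}(X-z^i\alpha)/(\beta-z^i\alpha)$. Consider the $2m+1$ polynomials
$$P_i^cP'^c_i\quad(0\le i\le m),\qquad\qquad -Z_iP_i^cP'^c_{i-1}\quad(1\le i\le m).\tag{3}$$
Each has degree at most $2k+3\delta$, and we assign it the position $z^i$. Their values at $\beta$ sum to
$$\sum_{i=0}^m(x+\varepsilon_i)(x'+\varepsilon_i')-\sum_{i=1}^m(x+\varepsilon_i)(x'+\varepsilon'_{i-1})=xx'+\sum_{i=1}^m\varepsilon_i(\varepsilon_i'-\varepsilon'_{i-1}).\tag{4}$$
This is $xx'$ plus a known quantity.

**Errors near a window.** Fix one of the $2m+1$ entries of (3). Call it $Q^c$, and let $z$ be its position.

Server $\alpha$ estimates the values of the two converted factors by $T_\alpha(P(\alpha/\zeta)^{(c)})$ and $T_\alpha(P'(\alpha/\zeta')^{(c)})$, each with its own map $T_\alpha$. It multiplies the two estimates. For an entry of the second kind, it also multiplies by $-Z_i(z\alpha)$, so that servers in class $i$ obtain the exact value $0$. Call the result $\hat Q^c_\alpha$.

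*Claim. The components of $\hat Q_\alpha^c-Q^c(z\alpha)$ within distance $n^3$ of $W_c$ are known.*

Let $l=l(\alpha)$. For an entry of the second kind we may assume $l\neq i$, so that $z^{i-1}\alpha=z^i\alpha$.

The elements whose nonzero components all have $l$-index zero form a subfield. It contains $\beta$ and every $\theta_{l'}$ with $l'\ne l$. For $A\not\ni l$, the element $Z_A(v_\alpha)$ is a polynomial in $\theta_l$ of degree less than $n$ over this subfield. The same is true of $Z_i(z\alpha)$. It is also true of each $T_\alpha(Y^\nu)$, since $y^\nu\rho_A(\nu)\in\mathbb B$.

Let $V,V'$ be the true values of the two converted factors at $z\alpha$, and let $e,e'$ be the errors of their estimates. Lemma 8(2), Observation 13 and the preceding paragraph give two facts.

- The errors $e,e'$ are images of carries under $T_\alpha$. They are known, because $[c_l-n,c_l)\subseteq J_l$. Their nonzero components have $l$-index within $2n$ of $c_l$.
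- A component of $V$ or $V'$ with $l$-index $t$ depends only on components of the coefficients of $P$ or $P'$ with $l$-index within $2n$ of $t$.

The error in the product is $eV'+e'V+ee'$, possibly multiplied by $-Z_i(z\alpha)$. Let $\nu$ be within $n^3$ of $W_c$. Then $\nu_l$ is within $n^3$ of some $t\in[0,N_l)$ with $c(t)=c_l$. Component $\nu$ of the error therefore depends only on $e$, on $e'$, and on components of coefficients of $P,P'$ whose $l$-index is within $n^3+5n$ of $t-c(t)$. All these indices lie in $J_l$. This proves the claim.

**Gluing the windows.** For the chosen entry of (3), define
$$Q=\sum_c\pi_c(\Delta Q^c),\qquad\hat Q_\alpha=\sum_c\pi_c(\Delta\hat Q^c_\alpha),$$
where $\pi_c$ acts on each coefficient of a polynomial. The maps $\pi_c$ commute with multiplication by $\beta$ and sum to the identity. By (4), the $2m+1$ values $Q(\beta)$ therefore sum to $\Delta xx'$ plus a known quantity.

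It remains to make the error of $\hat Q_\alpha$ known. Let $u=z\alpha$, and let $Q^c_j$ be the coefficient of $X^j$ in $Q^c$. Then
$$\hat Q_\alpha-Q(u)=\sum_c\pi_c\Big(\Delta\big(\hat Q_\alpha^c-Q^c(u)\big)\Big)+\sum_{c,j}\Big(\pi_c(u^j\Delta Q_j^c)-u^j\pi_c(\Delta Q_j^c)\Big).$$
The first sum is known by the claim.

Call $(c,\nu)$ a *boundary pair* if, for some $l$ and some $0\le j'<n$, exactly one of $\nu$ and $\nu+j'e_l$ lies in $W_c$. The second sum depends only on the components $(\Delta Q_j^c)_\nu$ at boundary pairs.

For fixed $l$ and $j'$, the points $\nu$ and $\nu+j'e_l$ lie in different windows for an $O(n^{-11})$ fraction of $\nu$. Each such $\nu$ contributes two pairs. So there are $O(mn^{-10})|\Gamma|$ boundary pairs.

For each boundary pair and each $j$, every server $\alpha$ sends $(\lambda_{j\alpha}\hat Q_\alpha^c)_\nu$. Since $\nu$ is within $n$ of $W_c$, the claim lets the user correct this to $(\lambda_{j\alpha}Q^c(z\alpha))_\nu$. By (2), the sum over $\alpha$ is $(\Delta Q^c_j)_\nu$. Hence $Q$ is held at $z$. Over all $2m+1$ entries, these downloads cost $O(m^2n^{-8})$ symbols. ∎

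### 5.4 Proof of Theorem 4

Suppose first that a polynomial $G$ of degree at most $s-\tau$ is held at position $(1,\dots,1)$. Server $\alpha$ sends
$$\mathrm{Tr}_{\mathbb F/\mathbb E}\big(\beta^{\tau j}\mu_\alpha\hat G_\alpha\big)\qquad(0\le j<\lceil N_0/\tau\rceil).$$
The user removes the known errors. Since $S\subseteq\mathbb E$, identity (1) then yields $\mathrm{Tr}_{\mathbb F/\mathbb E}(\beta^{\tau j+t}G(\beta))$ for all these $j$ and all $t<\tau$. These traces determine $G(\beta)$. The cost is at most $s/\tau+n^{-29}$ symbols.

Now let $g$ have degree at most two. Fix $k$ distinct elements $\zeta\in\mathbb B^*$, and write $g$ in the coordinates $f(\zeta\beta)$. Apart from a constant, $g(\mathbf f)$ is a sum of at most $k^2+k$ terms of the form $b\,f(\zeta\beta)f(\zeta'\beta)$ or $b\,f(\zeta\beta)$, with $b\in\mathbb F$.

For each term, apply Lemma 15 with $P(X)=b\Delta^{-1}f(\zeta X)$. Take $P'(X)=f(\zeta'X)$ for a quadratic term, and $P'=1$, $\zeta'=\zeta$ for a linear term. Apply Lemma 14 to every resulting polynomial, and add the outputs.

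This gives a polynomial $G$ of degree at most $2k+4\delta$, held at $(1,\dots,1)$, such that $G(\beta)-g(\mathbf f)$ is known. The cost so far is $O(mn^{-4})$ symbols. Recover $G(\beta)$ as above, with $\tau=s-2k-4\delta$. No query depends on any answer, so the scheme has one round. Rounding each server's message to whole bits adds at most $s$ bits, which is negligible because $\log q\ge N$. This proves the first bound.

For the second bound, the first round applies Lemma 14 to each of the $k$ polynomials $f(\zeta X)$. The second-round queries may depend on the known errors. So the servers can evaluate exactly a polynomial of degree less than $k+\delta$ whose value at $\beta$ is $f(\zeta\beta)$. They compose these polynomials as in the proof of Theorem 9, and finish with the traces above for $\tau=s-d(k+\delta)$. ∎

## 6 Lower Bounds, and Proof of Main Theorem

Let $q\ge d^2$ and $w\ge2$. There are at least $q^w/(2w)\ge d$ monic irreducible polynomials of degree $w$ over $\mathbb F$. Fix distinct ones $\Pi_1,\dots,\Pi_d$. Identify $f\bmod\Pi_i$ with its coefficient vector in $\mathbb F^w$, and put
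$$g_w(\mathbf f)=\sum_{j<w}\ \prod_{i=1}^d(f\bmod\Pi_i)_j .$$
This polynomial has degree at most $d$.

**Lemma 16.** *Let $U\subseteq\mathbb F$ with $|U|\le d(k-dw)$. A decision tree of depth $t$ that queries only servers in $U$ outputs $g_w(\mathbf f)$, for uniform $\mathbf f$, with probability at most*
$$\frac1q+2^tq^{-w/2^{d+1}} .$$

*Proof.* Split $U$ into sets $U_1,\dots,U_d$, each of size at most $k-dw$. Let
$$V_i=\Big\{h\cdot\prod_{\alpha\in U_i}(X-\alpha)\prod_{i'\ne i}\Pi_{i'}\ :\ \deg h<w\Big\}.$$
These are spaces of messages. Reduction modulo $\Pi_i$ is bijective on $V_i$ and zero on every other $V_{i'}$.

Write $f=f^0+v_1+\dots+v_d$, with $f^0$ uniform and the $v_i\in V_i$ uniform, all independent. Condition on $f^0$. The vector $x_i=f\bmod\Pi_i$ is then a bijective function of $v_i$. The symbols held by $U_i$ do not depend on $x_i$.

The indicator $\mathbf 1_L$ of reaching a leaf $L$ is a product of functions of single symbols. It is therefore a product of $d$ functions bounded by one, the $i$th of which does not depend on $x_i$.

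Let $\psi$ be a nontrivial additive character. Apply the Cauchy–Schwarz inequality once for each $x_i$, as in [BNS92]. This removes all $d$ functions. Since $g_w$ is multilinear in $x_1,\dots,x_d$, it gives
$$\big|\mathbb E[\psi(g_w)\mathbf 1_L]\big|^{2^d}\le\mathbb E_{h_1,\dots,h_d\in\mathbb F^w}\ \psi\Big(\sum_j\prod_ih_{i,j}\Big)=\Pr\big[h_{1,0}\cdots h_{d-1,0}=0\big]^w\le(d/q)^w\le q^{-w/2}.$$

Now average over $f^0$. Fourier inversion shows that for every $b\in\mathbb F$,
$$\Pr[L\text{ is reached and }g_w=b]\le\Pr[L\text{ is reached}]/q+q^{-w/2^{d+1}} .$$
Take $b$ to be the label of $L$, and sum over the at most $2^t$ leaves. ∎

*Proof of Theorem 3.* Part (a) follows from Theorem 9, because $\delta=o(s)$ and a random set is generic with probability $1-O_s(1/q)$. In the other two parts $q\ge s\to\infty$, so Lemma 16 applies.

For (b), put $b=1/(1-dR)$ and $w=\lceil2^{d+1}(b+1)\rceil$. Consider a scheme for $g_w$ of bandwidth $t$. We may assume $t\le b\log q$. Then the probability in Lemma 16 is at most $2/q$.

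Let $U\subseteq S$ have size $d(k-dw)$, and let $t_U(\mathbf f)$ be the number of queries that the scheme makes outside $U$. For each string in $\{0,1\}^\ell$, run the scheme while answering the queries outside $U$ with successive bits of the string. Halt with an arbitrary output if the bits run out. This defines $2^\ell$ trees of depth at most $t$ that query only $U$.

Whenever $t_U(\mathbf f)\le\ell$, one of these trees outputs $g_w(\mathbf f)$. Hence $\Pr[t_U\le\ell]\le2^{\ell+1}/q$, and
$$\mathbb E[t_U]\ge\sum_{\ell=0}^{\lfloor\log q\rfloor-1}\Big(1-\frac{2^{\ell+1}}q\Big)\ge\log q-3 .$$

Now choose $U$ uniformly at random, independently of $\mathbf f$. Each query falls outside $U$ with probability $1-|U|/s$. Therefore
$$t\ge\frac{s}{s-dk+d^2w}\,(\log q-3)=\Big(\frac1{1-dR}-o(1)\Big)\log q .$$

For (c), take $U=S$ and $w=\lfloor(k-\lceil s/d\rceil)/d\rfloor=\Omega(s)$. A correct scheme succeeds with probability one, so Lemma 16 gives $t\ge2^{-d-1}w\log q-1$. Reading $k$ symbols gives the upper bound $O(s)$. ∎

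## 7 Necessity of Large Fields

We now prove Theorem 5. It shows that Theorem 3(a) fails when $q=O(s)$.

**Lemma 17.** *Let $k\le q$, and let $\mathcal X\subseteq\mathbb F^k$ have size at least $q^{2r}$. A uniformly random polynomial of degree at most two is constant on $\mathcal X$ with probability at most $q^{-\binom r2}$.*

*Proof.* Fix a term order, and consider the standard monomials of the ideal of polynomials that vanish on $\mathcal X$. There are $|\mathcal X|$ of them. They are closed under taking divisors, have all exponents less than $q$, and are linearly independent as functions on $\mathcal X$.

At most $(kq)^{r-1}<q^{2r}$ such monomials involve fewer than $r$ variables. So some standard monomial involves at least $r$ variables. Its divisors include $1$ and $\binom r2$ quadratic monomials. The restriction of a random polynomial of degree at most two is thus uniform in a space of dimension at least $1+\binom r2$. Only $q$ members of this space are constant. ∎

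*Proof of Theorem 5.* Put $r=\lceil q/\log q\rceil$ and $L=\lceil4\log q\rceil$. Partition $\mathbb F$ into $L$ blocks, each of size at most $\lceil q/L\rceil$.

A *cell* is a set of messages of the form $\{\mathbf f:f(\alpha)\in A_\alpha\text{ for all }\alpha\in\mathbb F\}$. Call it *narrow* if each $A_\alpha$ lies within one block. The number of narrow cells is at most
$$\big(L\,2^{\lceil q/L\rceil}\big)^q=2^{(1/4+o(1))q^2/\log q}.$$
On the other hand, $q^{\binom r2}=2^{(1/2+o(1))q^2/\log q}$. By Lemma 17 and a union bound, with probability $1-o(1)$ the polynomial $g$ is constant on no narrow cell of size at least $q^{2r}$.

Suppose this holds, and consider a scheme for $g$ of bandwidth $t$. The messages that reach a given leaf form a cell on which $g$ is constant. Each cell is a union of at most $L^q$ narrow cells. Hence $q^k\le2^tL^qq^{2r}$. For large $q$ this gives
$$t\ge k\log q-q\log L-2r\log q\ge k\log q-q\log\log q-5q .\qquad∎$$
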